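# A Short Proof of Convergence for Fully Byzantine-Resilient Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Lee and Panagou that Fully Resilient QD (FRQD)-learning converges almost surely to the optimal value functions under Byzantine edge attacks. The existing proof reduces the algorithm to QD-learning and then invokes the convergence theorem of Kar, Moura, and Poor, which carries the analytic difficulty. We give a short proof that replaces both parts. One counting argument shows that the attack has no effect on the update. Subtracting one linear recursion from the error then leaves a pathwise contraction. The proof uses an elementary scalar lemma and the convergence of $L^2$-bounded martingales, and it cites no stochastic approximation theorem. It also applies when the communication graphs are chosen adversarially.

## I. Introduction

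In cooperative multi-agent reinforcement learning, agents that observe only their own costs try to learn a policy that is optimal for the average cost. The QD-learning algorithm of Kar, Moura, and Poor [1] does this by adding a consensus term to each agent's Q-learning update. Corrupted messages can ruin this scheme, and discarding extreme values guarantees only a neighborhood of the optimum [2]. When the attack is confined to the links, Lee and Panagou [3] recover exact convergence with FRQD-learning, which validates values relayed along redundant two-hop paths. They later carried the approach over to actor-critic methods [4].

The proof in [3] has two layers. Three lemmas identify FRQD-learning with QD-learning on an auxiliary graph, and convergence is then taken from [1, Thm. 3.1]. The proof of that theorem occupies two sections of [1]. It develops estimates for mixed time-scale recursions and then proves, in turn, boundedness of the iterates, consensus among the agents, and convergence of their average. The analyses of related algorithms in [2], [5] also begin with boundedness and consensus. Moreover, hypothesis (M.2) of [1] asks for i.i.d. Laplacians. A deterministic sequence is i.i.d. only if it is constant, so the time-varying case of [3] needs more than the stated theorem of [1].

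In this work, we compare the algorithm with the *linear* process obtained by replacing each agent's estimate of the next-state value with the true optimal value. This comparison is known for a single agent. Szepesvári and Littman [6] use it for asynchronous algorithms, and Wainwright [7] uses it for synchronous Q-learning. The subtraction of a noise recursion already appears in Tsitsiklis [8]. We observe that the comparison also handles the network once the Laplacian is placed inside the linear process. That process absorbs both the noise and the differences between the agents' costs, and its input does not involve the Q-estimates. The remaining error contracts in the maximum norm, whether or not the agents agree.

*Contributions:* We prove [3, Thm. 1] at full strength, without using any result of [1] or [3].

- We analyze the filter by counting one set of at most $3F$ unreliable relays (Lemma 1).
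- We replace the convergence analysis of [1] by three applications of one scalar lemma (Lemma 2). No consensus estimate or averaged dynamics for the nonlinear iterates is needed, and their boundedness is a one-line induction.
- We show that the same argument allows adversarial graph sequences (Remark 1), as well as finite-variance costs with a wider range of step sizes (Proposition 1).

## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. For $v\in\mathbb R^n$, let $\bar v=\frac1n\mathbf 1^\top v$ and $v^\perp=v-\bar v\mathbf 1$.

The model is that of [3]. The agents $\mathcal V=\{1,\dots,n\}$ communicate at time $t$ over a simple undirected graph $\mathcal G(t)$. Agent $i$ has neighbor set $\mathcal N_i(t)$, and $\mathcal B_i(t)=\mathcal N_i(t)\cup\{i\}$.

The environment has a finite state space $\mathcal X$, a finite action space $\mathcal U$, transition probabilities $p^u_{xx'}$, and a discount factor $\gamma\in(0,1)$. Agent $i$ incurs a random cost $c^i(z)$ at the state-action pair $z=(x,u)$. The optimal value functions $\mathbf Q^*,\mathbf V^*$ are determined by the Bellman equation

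$$
Q^*_{x,u}=\frac1n\sum_{i\in\mathcal V}\mathbb E[c^i(x,u)]+\gamma\sum_{x'\in\mathcal X}p^u_{xx'}V^*_{x'},
\qquad V^*_x=\min_{u\in\mathcal U}Q^*_{x,u}. \tag{1}
$$

Let $z_t=(x_t,u_t)$ be the pair visited at time $t$, and let $c_t\in\mathbb R^n$ collect the costs observed then. The time of the $(k+1)$-th visit to $z$ is $T_z(k)$.

**Definition 1** ($F$-total Byzantine edge attack [3]). In each round of communication, an adversary selects at most $F$ edges. It may alter or drop the messages on those edges, in either or both directions.

**Assumption 1.** Every agent executes the prescribed protocol.

**Assumption 2.** The probability space is complete. With $\mathcal F_t=\sigma(z_s,\ s\le t;\ c_s,\ s<t)$, on the event $\{z_t=(x,u)\}$ we have

$$
\mathbb P(x_{t+1}=x'\mid\mathcal F_t)=p^u_{xx'},\qquad
\mathbb E[c^i_t\mid\mathcal F_t]=\mathbb E[c^i(x,u)].
$$

The costs $c^i(z)$ have finite moments of order $\rho=2+\epsilon_1$ for some $\epsilon_1>0$.

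**Assumption 3.** Almost surely, $T_z(k)<\infty$ for all $z$ and $k$.

As in [1], [3], the cost that agent $i$ observes at a visit to $z$ is a sample of $c^i(z)$. We use the moment condition only in the form

$$
\sup_k\ \mathbb E\|c_{T_z(k)}\|^\rho<\infty\quad\text{for every } z. \tag{2}
$$

## III. Fully Resilient QD-Learning

Agent $i$ maintains estimates $Q^i_z(t)$ and $V^i_x(t)=\min_uQ^i_{x,u}(t)$, which form the tables $\mathbf Q^i(t)$ and $\mathbf V^i(t)$. We write $Q_z(t),V_x(t)\in\mathbb R^n$ for the same entries stacked over the agents. At time $t=T_z(k)$, only the Q-entry $z$ changes:

$$
Q^i_z(t+1)=Q^i_z(t)-\beta_k\sum_{q\in\mathcal P^i(t)}\big(Q^i_z(t)-q\big)
+\alpha_k\big(c^i_t+\gamma V^i_{x_{t+1}}(t)-Q^i_z(t)\big). \tag{3}
$$

The multiset $\mathcal P^i(t)$ is defined below. The step sizes are

$$
\alpha_k=\frac a{(k+1)^{\tau_1}},\qquad \beta_k=\frac b{(k+1)^{\tau_2}},\qquad
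a,b>0,\quad \tfrac12<\tau_1\le1,\quad 0<\tau_2<\tau_1-\tfrac1\rho. \tag{4}
$$

In particular, both sequences tend to zero, $\sum\alpha_k=\sum\beta_k=\infty$, and $\sum\alpha_k^2<\infty$.

### A. The FRQD-Learning Algorithm

At time $t$, each agent $i$ performs the following steps [3, Alg. 1].

1. *Exchange.* Send the pair $(Q^i_{z_t}(t),i)$ to all neighbors.
2. *First filter.* Form the list $\mathcal K^i$ of received pairs whose index differs from $i$ and occurs exactly once.
3. *Relay.* Send $\mathcal K^i$ to all neighbors. Retain $\mathcal K^i$ and every received list that has no repeated index.
4. *Second filter.* Accept a pair $(q,m)$, $m\in\mathcal V$, if it occurs in at least $3F+1$ retained lists. Put one copy of $q$ in $\mathcal P^i(t)$ for each accepted pair.
5. *Update.* Apply (3).

Steps 1 and 3 are the two rounds of communication.

### B. $(r,r')$-Redundancy

**Definition 2** ([3]). The *$r$-2-hop graph* of $\mathcal G(t)$ joins distinct agents $i,m$ when $|\mathcal B_i(t)\cap\mathcal N_m(t)|\ge r$. The graph $\mathcal G(t)$ is *$(r,r')$-redundant* if its $r$-2-hop graph is connected and $|\mathcal B_i(t)\cap\mathcal N_m(t)|\le r'$ for all distinct $i,m$ that are not joined in it.

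For $i\ne m$, the number $|\mathcal B_i(t)\cap\mathcal N_m(t)|$ counts the paths of length one or two between $i$ and $m$. The $r$-2-hop graph is therefore undirected. Let $L_t$ denote its Laplacian for $r=6F+1$.

### C. Convergence of FRQD-Learning

Three short lemmas lead to the theorem. Throughout this subsection, Assumptions 1–3 hold, every $\mathcal G(t)$ is $(6F+1,0)$-redundant, and the attack is $F$-total. The first lemma removes the adversary. It condenses [3, Lemmas 2 and 3], where the count $2F+F$ originates.

**Lemma 1.** *At time $t=T_z(k)$,*

$$
Q_z(t+1)=A_tQ_z(t)+\alpha_k\big(c_t+\gamma V_{x_{t+1}}(t)\big),
\qquad A_t:=(1-\alpha_k)I-\beta_kL_t. \tag{5}
$$

*Proof.* Fix an agent $i$ and omit the argument $t$. Call $j\in\mathcal B_i$ *tainted* if it is an endpoint of an edge attacked in the first round, or if the edge $\{i,j\}$ is attacked in the second round. At most $2F+F$ agents are tainted. Agent $i$ retains at most one list from each $j\in\mathcal B_i$, and from an untainted $j$ it retains exactly $\{(Q^m_z,m):m\in\mathcal N_j\}$.

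An accepted pair occurs in $3F+1$ lists, hence in an untainted one. It therefore has the form $(Q^m_z,m)$ with $\mathcal B_i\cap\mathcal N_m\neq\emptyset$. By redundancy, either $m=i$ or $|\mathcal B_i\cap\mathcal N_m|\ge6F+1$. Conversely, this last inequality puts $(Q^m_z,m)$ in at least $3F+1$ untainted lists, so that pair is accepted. The index $m=i$ contributes zero to the sum in (3). Hence the sum equals $(L_tQ_z)_i$. ∎

We need two properties of $A_t$. It is symmetric, and $A_t\mathbf 1=(1-\alpha_k)\mathbf 1$. The Laplacian of a connected graph is positive definite on $\mathbf 1^\perp$, and there are finitely many graphs on $\mathcal V$. So the eigenvalues of every $L_t$ on $\mathbf 1^\perp$ lie in $[\lambda,2n]$ for a fixed $\lambda>0$.

Choose $k_0$ such that $\alpha_k+2n\beta_k\le1$ for $k\ge k_0$. If $t=T_z(k)$ with $k\ge k_0$, then $A_t$ has nonnegative entries, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\lambda\beta_k]$. Thus, for all $v\in\mathbb R^n$,

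$$
\|A_tv\|_\infty\le(1-\alpha_k)\|v\|_\infty,\qquad
\|(A_tv)^\perp\|\le(1-\lambda\beta_k)\|v^\perp\|. \tag{6}
$$

The next lemma is a variant of a standard fact about real sequences (cf. [9]).

**Lemma 2.** *Suppose that real sequences satisfy $s_k\in[0,1]$ and*

$$
y_{k+1}\le(1-s_k)y_k+s_kh_k+\delta_k
$$

*for all large $k$. If $\sum s_k=\infty$ and $\sum\delta_k$ converges, then $\limsup y_k\le\limsup h_k$.*

*Proof.* Adding the vanishing tail $\sum_{j\ge k}\delta_j$ to both $y_k$ and $h_k$ reduces the claim to the case $\delta_k=0$. For any real $h>\limsup h_k$, we then have $(y_{k+1}-h)^+\le(1-s_k)(y_k-h)^+$ for all large $k$. Since $\sum s_k=\infty$, it follows that $(y_k-h)^+\to0$. ∎

We now define the linear process. Its input is the vector of sampled Bellman residuals at the optimum,

$$
\xi_t=c_t+\big(\gamma V^*_{x_{t+1}}-Q^*_{z_t}\big)\mathbf 1 .
$$

For each $z$, let $w_z(0)=0\in\mathbb R^n$ and

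$$
w_z(t+1)=A_tw_z(t)+\alpha_k\xi_t\qquad\text{if } t=T_z(k), \tag{7}
$$

with $w_z$ unchanged at all other times. The individual entries of $\xi_t$ need not have mean zero, because the agents have different costs. Only their average is centered, and this is enough.

**Lemma 3.** *Almost surely, $w_z(t)\to0$ for every $z$.*

*Proof.* Fix $z$ and write $T_k=T_z(k)$, $w[k]=w_z(T_k)$, and $\xi[k]=\xi_{T_k}$. By (2), $\sup_k\mathbb E\|\xi[k]\|^\rho<\infty$. We first show that, almost surely,

$$
\sum_k\alpha_k\bar\xi[k]\ \text{ converges},\qquad
\frac{\alpha_k}{\beta_k}\|\xi[k]\|\to0. \tag{8}
$$

The $T_k$ are strictly increasing stopping times, so $\xi[k]$ is $\mathcal F_{T_{k+1}}$-measurable. Assumption 2 and (1), applied on each event $\{T_k=t\}$, give $\mathbb E[\bar\xi[k]\mid\mathcal F_{T_k}]=0$. As $\sum\alpha_k^2<\infty$, the partial sums in (8) form an $L^2$-bounded martingale, and every such martingale converges almost surely [10, Ch. 12]. For the second claim, $\rho(\tau_1-\tau_2)>1$ shows that $\sum_k(\alpha_k\|\xi[k]\|/\beta_k)^\rho$ has finite expectation. Its terms therefore tend to zero almost surely.

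Fix a sample path on which (8) holds. For $k\ge k_0$, taking the average and the orthogonal part of (7), and using (6), gives

$$
\begin{aligned}
\bar w[k+1]&=(1-\alpha_k)\,\bar w[k]+\alpha_k\bar\xi[k],\\
\|w[k+1]^\perp\|&\le(1-\lambda\beta_k)\,\|w[k]^\perp\|+\alpha_k\|\xi[k]\|.
\end{aligned} \tag{9}
$$

Apply Lemma 2 to $\pm\bar w[k]$ with $s_k=\alpha_k$, $h_k=0$, and $\delta_k=\pm\alpha_k\bar\xi[k]$. This gives $\bar w[k]\to0$. Apply it to $\|w[k]^\perp\|$ with $s_k=\lambda\beta_k$, $h_k=\alpha_k\|\xi[k]\|/(\lambda\beta_k)$, and $\delta_k=0$. This gives $w[k]^\perp\to0$. Since $w_z$ is constant between visits to $z$, the claim follows. ∎

We can now prove the main result of [3].

**Theorem 1** ([3, Thm. 1]). *Suppose that Assumptions 1–3 hold, that $\mathcal G(t)$ is $(6F+1,0)$-redundant for every $t$, and that the agents run FRQD-learning under an $F$-total Byzantine edge attack. Then, for every $i\in\mathcal V$,*

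$$
\mathbb P\Big(\lim_{t\to\infty}\mathbf Q^i(t)=\mathbf Q^*\Big)=1,\qquad
\mathbb P\Big(\lim_{t\to\infty}\mathbf V^i(t)=\mathbf V^*\Big)=1.
$$

*Proof.* Fix a sample path on which all $T_z(k)$ are finite and all $w_z(t)$ tend to zero. Set

$$
d_z(t)=Q_z(t)-Q^*_z\mathbf 1-w_z(t),\qquad
D(t)=\max_z\|d_z(t)\|_\infty,\qquad W(t)=\max_z\|w_z(t)\|_\infty .
$$

Taking a minimum over actions is nonexpansive in the maximum norm, so for every $i$,

$$
\|\mathbf V^i(t)-\mathbf V^*\|_\infty\le\|\mathbf Q^i(t)-\mathbf Q^*\|_\infty\le D(t)+W(t). \tag{10}
$$

As $W(t)\to0$, it suffices to show that $D(t)\to0$.

Let $t=T_z(k)$. Subtract (7) and the identity $Q^*_z\mathbf 1=A_tQ^*_z\mathbf 1+\alpha_kQ^*_z\mathbf 1$ from (5). The costs cancel, leaving

$$
d_z(t+1)=A_td_z(t)+\alpha_k\gamma\big(V_{x_{t+1}}(t)-V^*_{x_{t+1}}\mathbf 1\big).
$$

For $k\ge k_0$, (6) and (10) yield

$$
\|d_z(t+1)\|_\infty\le(1-\alpha_k)\|d_z(t)\|_\infty+\alpha_k\gamma\big(D(t)+W(t)\big), \tag{11}
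$$

while $d_{z'}$ is unchanged for $z'\ne z$.

Let $t_0=\max_zT_z(k_0)$ and $B=\max\{D(t_0),\frac\gamma{1-\gamma}\sup_tW(t)\}<\infty$. Then $\gamma(B+W(t))\le B$, so induction on (11) gives $D(t)\le B$ for all $t\ge t_0$. Hence $\ell=\limsup_tD(t)$ is finite.

Apply Lemma 2 to (11) along the visits to $z$, with $s_k=\alpha_k$, $h_k=\gamma(D+W)(T_z(k))$, and $\delta_k=0$. Since $d_z$ is constant between these visits, $\limsup_t\|d_z(t)\|_\infty\le\gamma\ell$. Maximizing over the finitely many $z$ gives $\ell\le\gamma\ell$. Therefore $\ell=0$. ∎

**Remark 1.** Probability enters only through Assumption 3 and (8), which concern the states, actions, and costs alone. On the event where they hold, the rest of the proof is valid for every initialization, every $F$-total attack, and every sequence of $(6F+1,0)$-redundant graphs. The graphs may therefore be chosen by an adversary that observes the trajectory, as long as the trajectory satisfies Assumptions 2 and 3. We do use connectivity at every step, as assumed in [3]. The model of [1], in which i.i.d. graphs are connected only on average, is not treated here. •

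## IV. Finite-Variance Costs

The moment of order $\rho>2$ and the gap $\tau_1-\tau_2>1/\rho$ are inherited from [1]. We needed them only for the second claim in (8). Both can be dropped when the conditional second moments are bounded. This is the case, for example, when the costs have finite variance and are drawn independently of the past given $z_t$.

**Proposition 1.** *Replace the moment condition in Assumption 2 by $\mathbb E[\|c_t\|^2\mid\mathcal F_t]\le C$ for a constant $C$ and all $t$. Then Theorem 1 holds whenever $\frac12<\tau_1\le1$ and $0<\tau_2<\tau_1$.*

*Proof.* The $\xi[k]$ are still bounded in $L^2$, so only the proof that $w[k]^\perp\to0$ changes. The conditional means $\mu_k=\mathbb E[\|\xi[k]\|\mid\mathcal F_{T_k}]$ are bounded by a constant. In the second line of (9), write

$$
\alpha_k\|\xi[k]\|=\lambda\beta_kh_k+\delta_k,\qquad
h_k=\frac{\alpha_k\mu_k}{\lambda\beta_k},\qquad
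\delta_k=\alpha_k\big(\|\xi[k]\|-\mu_k\big).
$$

Then $h_k\to0$ because $\tau_2<\tau_1$. The partial sums of $\sum\delta_k$ form an $L^2$-bounded martingale and so converge almost surely. Lemma 2 with $s_k=\lambda\beta_k$ gives $w[k]^\perp\to0$. ∎

## V. Conclusion

We gave a self-contained proof that FRQD-learning converges almost surely under Byzantine edge attacks. Counting tainted relays removes the adversary, a linear recursion absorbs the noise and the differences between the agents' costs, and discounting contracts the remaining error. The argument covers time-varying graphs directly and needs no prior convergence theorem for Q-learning or QD-learning.
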